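# How much does injectivity cost? Partial correctness of conversion checkers in elementary arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soundness of a dependent type checker rests on the injectivity of type constructors, which is usually derived from confluence, normalisation or domain semantics. We obtain it from a translation of type theory into itself. We work with Martin-Löf type theory with one universe and η-laws for functions and pairs, with or without type-in-type. For these theories, accepting runs of the type checker compile to declarative proofs with polynomially many steps, when proofs may share steps and use substitution rules. Moreover, elementary arithmetic proves that neither the typed nor the untyped conversion checker gives a wrong answer on well-typed inputs. Without type-in-type, injectivity also survives arbitrary additional equations between terms of small types, including equality reflection at all such types.

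## 1 Introduction

**Trusting a kernel.** Gödel's theorem stands in the way of proving, inside a dependently typed proof assistant, that its own kernel terminates. One can still aim at *partial correctness*: what the kernel accepts is derivable (*positive soundness*), and what it rejects is not (*negative soundness*). Lennon-Bertrand [17] showed that both follow from injectivity properties. The first of these says that $\Pi x{:}A.B\equiv\Pi x{:}A'.B'$ implies $A\equiv A'$ and $B\equiv B'$. But what do these properties cost?

The existing proofs analyse computation in the whole language. Normalisation [1, 2] needs a meta-theory stronger than the object theory. Confluence [19] does not, but copes badly with η. The domain-theoretic method of Carneiro et al. [10], building on [13], handles η and type-in-type. Coquand and Sterbac [14], who use it, name primitive recursive arithmetic as a sufficient meta-theory.

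On the negative side, Felicissimo, Lennon-Bertrand and Leray [15] treat typed checkers without normalisation. They leave open whether partial correctness of the *untyped* checker, the kind used by Rocq, is independent of normalisation.

**Shadows.** As observed in [17], the successor is injective for a cheap reason: the predecessor is definable. The universe has no eliminator, so it offers no function returning the domain of a product. However, an operation on syntax that preserves conversion serves equally well.

We give each code $A:\mathsf U$ a *shadow*. The shadow of $\Pi x{:}A.B$ stores the original, untranslated components $A$ and $\lambda x{:}A.B$. The shadow of a variable is a new variable, and the other constructs pass shadows along, as in a parametricity translation. Convertible products have convertible shadows, so projecting gives $A\equiv A'$ in a context with extra variables. We arrange for the types of these variables to be inhabited, and substitute them away. No term is ever evaluated.

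**Summary of results.** Let MLTT be the theory of [17], with $\Pi$ and $\Sigma$ and their η-laws, natural numbers, empty and identity types, and one universe. Let MLTT\* add $\mathsf U:\mathsf U$. *Proofs* are lists of judgments, in which substitution is a rule (Definition 1). We prove the following.

- **Injectivity has polynomial cost** (Theorem 5). In both theories, arbitrarily nested uses of injectivity can be eliminated from a proof. The resulting number of lines is polynomial in the original number and in the size of the large types involved.
- **Injectivity does not depend on the equality of programs** (Theorem 5, Corollary 6). It holds in MLTT extended with any rules that equate terms of small types, such as equality reflection at those types.
- **The checkers have at most polynomial speed-up over their specification** (Theorem 17). In both theories, an accepting run and a derivation of its precondition yield a proof with polynomially many lines.
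- **Partial correctness is provable in elementary arithmetic** $\mathrm{EA}=\mathrm I\Delta_0+\exp$ (Theorem 19). This holds for both theories and both conversion checkers, and answers the question of [15] for these theories. When derivations are coded as trees, exponentiation is also necessary (Proposition 20).

Section 2 gives the translation. Section 3 builds a quantitative model, used for negative answers. Section 4 certifies the algorithms, and Section 5 discusses related and future work.

## 2 The declarative system and its injectivity

### 2.1 Definitions

**The type system.** Expressions are given by

$$\begin{aligned}t,A::={}&x\mid \mathsf U\mid \Pi x{:}A.B\mid\lambda x{:}A.t\mid t\,u\mid\Sigma x{:}A.B\mid (t,u)_{x:A.B}\mid\pi_1t\mid\pi_2t\\ \mid{}&\mathbb N\mid 0\mid \mathsf S\,n\mid\mathsf{rec}(x.P,u,x.y.s,n)\mid\bot\mid\mathsf{exf}(x.P,e)\\ \mid{}&\mathsf{Id}(A,a,b)\mid\mathsf{refl}(A,a)\mid\mathsf J(A,a,x.y.P,h,b,e).\end{aligned}$$

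The judgments are $\vdash\Gamma$, $\Gamma\vdash A$, $\Gamma\vdash A\equiv B$, $\Gamma\vdash t:A$ and $\Gamma\vdash t\equiv u:A$. The rules are the standard ones [17, App. A], with $\mathsf J$ carrying both endpoints.

The universe is à la Russell, and contains a code for every type former but itself. Contexts, type formers and motives $P$ may involve arbitrary types. A congruence rule equates immediate subexpressions, at the types of its left-hand side. A *derivation* is a tree built from these rules.

**Definition 1 (Proofs).** A *proof* is a list of judgments, its *lines*. Each follows from earlier ones by a declarative rule, or by one of

$$\frac{\Delta\vdash\mathcal J\qquad\Gamma\vdash\sigma:\Delta}{\Gamma\vdash\mathcal J[\sigma]}\ \text{Sub}\qquad\qquad\frac{\Delta\vdash t:A\qquad\Gamma\vdash\sigma\equiv\sigma':\Delta}{\Gamma\vdash t[\sigma]\equiv t[\sigma']:A[\sigma]}\ \text{SubEq}$$

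or the analogue of SubEq for types. A premise about $\sigma$ stands for one line per variable of $\Delta$. In a proof, every rule has as additional premises the formation of each context entry, and the well-formedness of each expression with which the rule is instantiated.

Sub includes weakening and context conversion. The additional premises let us prove the presuppositions of a line, such as the typing of both sides of an equation, with polynomially many lines in the length of the context. We do this silently.

A bound is *elementary* if it is a tower of exponentials of fixed height.

**Lemma 2 (Size).** A proof with $n$ lines has at most $2^{2^{O(n)}}$ symbols. In MLTT and MLTT\*, each of its lines has a derivation of size elementary in $n$.

*Proof.* Contexts have length at most $n$. Each line is built from expressions of earlier lines by boundedly many constructors and substitutions, and substitution at most adds heights. So expressions have height $2^{O(n)}$.

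For the second claim, first consider trees that omit the premises $\vdash\Gamma$, and in which every rule that binds a variable checks the formation of its type. On such trees weakening preserves height. The usual inductions for Sub and SubEq add heights, up to a constant. Each line therefore has such a tree of height $2^{O(n)}$.

Now restore the premises $\vdash\Gamma$ from the root upwards, using the formation premise at each binder. This increases heights by one exponential, and size is exponential in height. ∎

**Flat types.** We single out the types of MLTT whose elements contain no codes.

**Definition 3 (Skeletons).** The *skeleton* of a type is given by $\mathrm{sk}\,\mathsf U=\mathsf U$ and

$$\mathrm{sk}(\Pi x{:}A.B)=\Pi(\mathrm{sk}A,\mathrm{sk}B),\quad \mathrm{sk}(\Sigma x{:}A.B)=\Sigma(\mathrm{sk}A,\mathrm{sk}B),\quad \mathrm{sk}(\mathsf{Id}(A,a,b))=\mathsf{Id}(\mathrm{sk}A).$$

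In all other cases $\mathrm{sk}A=\iota$, and we identify $\Pi(\iota,\iota)$, $\Sigma(\iota,\iota)$ and $\mathsf{Id}(\iota)$ with $\iota$. A type is *small* if its skeleton is $\iota$, and *large* otherwise.

The *flat* skeletons are $\iota$, those $\Pi(\kappa,\kappa')$ with $\kappa'$ flat, those $\Sigma(\kappa,\kappa')$ with both components flat, and those $\mathsf{Id}(\kappa)$ with $\kappa$ flat. A type is flat if its skeleton is. In MLTT\*, we instead declare every type small and no type flat.

In MLTT all small types are flat, and so is $\Pi X{:}\mathsf U.X\to X$. The type $\mathbb N\to\mathsf U$ is not.

**Definition 4 (Flat extensions).** A *flat extension* of MLTT adds finitely many successively declared constants, of arbitrary closed types, and any set of rules of the following form. Each concludes $\Gamma\vdash t\equiv u:A$ with $A$ flat, and has $\Gamma\vdash t:A$ and $\Gamma\vdash u:A$ among its premises. The other premises are arbitrary.

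**Injectivity.** For a theory $T$, let $T^{\rm inj}$ add the following rules, both for types and for codes in $\mathsf U$.

- From $\Gamma\vdash\Pi x{:}A.B\equiv\Pi x{:}A'.B'$, infer $\Gamma\vdash A\equiv A'$ and $\Gamma,x{:}A\vdash B\equiv B'$. Likewise for $\Sigma$.
- From $\Gamma\vdash\mathsf{Id}(A,a,b)\equiv\mathsf{Id}(A',a',b')$, infer $\Gamma\vdash A\equiv A'$, $\Gamma\vdash a\equiv a':A$ and $\Gamma\vdash b\equiv b':A$.

**Theorem 5 (Elimination of injectivity).** Let $T$ be MLTT, a flat extension of MLTT, or MLTT\*. Consider a proof in $T^{\rm inj}$ with at most $n$ lines, whose type judgments have skeletons of size at most $n$. Its conclusion has a proof in $T$ with $n^{O(1)}$ lines. In particular, type constructors are injective in $T$.

**Corollary 6 (Small equality reflection).** Type constructors remain injective when MLTT is extended with the rule that infers $\Gamma\vdash a\equiv b:A$ from $\Gamma\vdash e:\mathsf{Id}(A,a,b)$, for all small $A$, or for all flat $A$.

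In this theory all small types become convertible under the hypothesis $\mathsf{Id}(\mathbb N,0,\mathsf S0)$. Both normalisation and no-confusion fail, so no method that establishes either of them can apply.

Flatness cannot be dropped. With reflection at $\mathsf U$, injectivity would give $\mathbb N\equiv\mathbb N\to\mathbb N$ under the hypothesis $\mathsf{Id}(\mathsf U,\mathbb N\to\bot,(\mathbb N\to\mathbb N)\to\bot)$. The set model validates this hypothesis and refutes the conclusion.

### 2.2 Reduction to codes

In Sections 2.2–2.4, $T$ is a flat extension of MLTT, possibly trivial. A term $t$ receives a skeleton $\kappa(t)$ by simple typing:

- variables and constants have the skeleton of their declared type;
- codes have skeleton $\mathsf U$, and $0$ and $\mathsf S\,n$ have skeleton $\iota$;
- $\kappa(\lambda x{:}A.t)=\Pi(\mathrm{sk}A,\kappa(t))$;
- applications and projections select a component, the components of $\iota$ being $\iota$;
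- pairs, $\mathsf{refl}$ and the other eliminators take the skeleton dictated by their annotation or motive.

We call $t$ flat if $\kappa(t)$ is. Note that a code is flat as a type but not as a term.

**Lemma 7 (Skeletons are invariant).** In $T^{\rm inj}$, convertible types have the same skeleton. If $\Gamma\vdash t:A$, then $\kappa(t)=\mathrm{sk}A$ and $\mathrm{sk}\,t=\iota$. The same holds for both sides of an equation at $A$.

*Proof.* By induction on the proof. The claim $\mathrm{sk}\,t=\iota$ holds because $\mathsf U$ has no type and the type components of a code are codes. Hence well-typed substitutions preserve both $\mathrm{sk}$ and $\kappa$, which settles Sub, SubEq, the eliminators and the β-rules. The added equality rules have typing premises. The remaining cases follow from the definitions. ∎

**Lemma 8 (Reduction to codes).** In Theorem 5, we may assume that injectivity is applied only to codes.

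*Proof.* Define the *decomposition* of a type formation or type equality judgment as follows. For small types, it is the corresponding judgment at $\mathsf U$. For large types, it consists of the judgments on the immediate components, together with the decompositions of those that are types.

We add the decomposition of every original line, in order.

- The rules passing from codes to types have it as a premise.
- For formation and congruence rules, it is supplied by the premises in the large case, and by the rule for codes in the small case.
- Reflexivity, symmetry, transitivity, Sub and SubEq apply componentwise, with context conversions. Lemma 7 ensures that the components match.
- An injectivity step on large types finds its conclusion, already decomposed, in the decomposition of its premise. On small types it becomes an injectivity step on codes.

Each decomposition has $O(n)$ members, so the cost is polynomial. ∎

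### 2.3 The translation

One layer of shadows removes one use of injectivity. Iterating such a translation would be exponential. We instead define all layers at once, each storing the earlier shadows of the components of a code.

**Stages.** A non-flat term $t$ has translations $t^0=t,\ t^1,\ t^2,\dots$ For a variable $x$, the $x^j$ with $j\ge1$ are new variables. We define stage $j\geq 1$ by recursion on $j$, then on expressions. With $j$ fixed, write

$$t^<=t^0,\dots,t^{j-1}\qquad\qquad t^\le=t^0,\dots,t^j.$$

A non-flat type $A$ gets a type $[\![A]\!]^j(z^<)$ of $j$-th shadows of $z$, and a *default* inhabitant $\delta_A^j(z^<)$. We omit the superscript when it is $j$. The telescope $(z{:}A)^<$ is

$$z^0:A,\quad z^1:[\![A]\!]^1(z^0),\quad\dots,\quad z^{j-1}:[\![A]\!]^{j-1}(z^0,\dots,z^{j-2}),$$

and $(z{:}A)^\le$ adds $z^j:[\![A]\!](z^<)$. Contexts are translated entry by entry.

Flat terms and types have no shadows. For them $t^<$ and $t^\le$ are just $t$, and both telescopes are just $z{:}A$. We write $\Sigma\Xi$ for the iterated sum over a telescope $\Xi$, and $\langle\dots\rangle$ for its tuples. Evident annotations are omitted.

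**Functions.**

$$[\![\Pi x{:}A.B]\!](f^<)=\Pi(x{:}A)^\le.\,[\![B]\!]((f\,x)^<)\qquad \delta(f^<)=\lambda(x{:}A)^\le.\,\delta_B((f\,x)^<)$$

$$(\lambda x{:}A.t)^j=\lambda(x{:}A)^\le.\,t^j\qquad (t\,u)^j=t^j\,u^\le$$

**Pairs.** Let $\tau$ replace $x^<$ by $(\pi_1p)^<$.

$$[\![\Sigma x{:}A.B]\!](p^<)=\big(\Sigma x^j{:}[\![A]\!](x^<).\,[\![B]\!]((\pi_2p)^<)\big)[\tau]$$

$$\delta(p^<)=\big(\delta_A(x^<),\ \delta_B((\pi_2p)^<)[\delta_A(x^<)/x^j]\big)[\tau]$$

$$(t,u)^j=(t^j,u^j)\qquad(\pi_it)^j=\pi_i\,t^j$$

If one of $A,B$ is flat, we keep only the other component, and delete the outer sum, pairing or projection.

**The universe.** Let $\Theta_1=(D{:}\mathsf U,\ C{:}D\to\mathsf U)$ and $\Theta_2=(E{:}\mathsf U,\ l{:}E,\ r{:}E)$. They have the closed instances $(\mathbb N,\lambda x.\mathbb N)$ and $(\mathbb N,0,0)$. Filling all later stages with defaults gives instances $\theta_1,\theta_2$ of $\Theta_1^<,\Theta_2^<$.

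$$[\![\mathsf U]\!](X^<)=\Sigma(\Theta_1^<,\Theta_2^<)\qquad\delta_{\mathsf U}(X^<)=\mathbb N^j=\bot^j=\langle\theta_1,\theta_2\rangle$$

$$(\Pi x{:}A.B)^j=(\Sigma x{:}A.B)^j=\langle A^<,(\lambda x{:}A.B)^<,\theta_2\rangle\qquad \mathsf{Id}(A,a,b)^j=\langle\theta_1,A^<,a^<,b^<\rangle$$

**Constants and elimination from flat types.** A constant $c:A$ has $c^j=\delta_A(c^<)$. Abbreviate the generic eliminations by

$$R=\mathsf{rec}(x.P,u,x.y.s,x),\qquad F=\mathsf{exf}(x.P,x),\qquad K=\mathsf J(A,a,x.y.P,h,x,y).$$

For non-flat $P$, and flat $A$ in the last clause, put

$$\begin{aligned}\mathsf{rec}(x.P,u,x.y.s,n)^j&=\mathsf{rec}\big(x.[\![P]\!](R^<),\ u^j,\ x.y^j.\,s^j[R^</y^<],\ n\big)\\ \mathsf{exf}(x.P,e)^j&=\delta_P(F^<)[e^\le/x^\le]\\ \mathsf J(A,a,x.y.P,h,b,e)^j&=\mathsf J\big(A,a,x.y.[\![P]\!](K^<),h^j,b,e\big).\end{aligned}$$

**Identity on a non-flat type.** The shadow of an identification should identify the shadows of its endpoints. But a default must exist even when these are unrelated. We therefore add a tag, which selects the left endpoint. Put

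$$\Xi=(x{:}A)^\le,(y{:}\mathsf{Id}(A,a,x))^<\qquad V=\Sigma\Xi\qquad o=\langle a^\le,\mathsf{refl}(A,a)^<\rangle.$$

Using $\mathsf{rec}$, define $\mathrm{sel}(m,w):V$ with $\mathrm{sel}(0,w)\equiv o$ and $\mathrm{sel}(\mathsf Sm,w)\equiv w$. Let $M(w)=\Sigma m{:}\mathbb N.\,\mathsf{Id}(V,\mathrm{sel}(m,w),w)$. With $w_e=\langle b^\le,e^<\rangle$, put

$$[\![\mathsf{Id}(A,a,b)]\!](e^<)=M(w_e),\qquad\delta(e^<)=(\mathsf S0,\mathsf{refl}(V,w_e)),\qquad\mathsf{refl}(A,a)^j=(0,\mathsf{refl}(V,o)).$$

For the eliminator, take $w:V$ and $v:M(w)$. Obtain $Q(w,v)$ from $[\![P]\!](K^<)$, and $q(w,v)$ from $\delta_P(K^<)$, by replacing the variables of $\Xi$ with the projections of $w$, and $y^j$ with $v$. Using $\mathsf{rec}$ on $m$, define

$$G(w,m):\Pi r{:}\mathsf{Id}(V,\mathrm{sel}(m,w),w).\,Q(w,(m,r))$$

$$G(w,0)\equiv\lambda r.\,\mathsf J\big(V,o,w'.r'.Q(w',(0,r')),h^j,w,r\big)\qquad G(w,\mathsf Sm)\equiv\lambda r.\,q(w,(\mathsf Sm,r)).$$

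Finally, $\mathsf J(A,a,x.y.P,h,b,e)^j=G(w_e,\pi_1e^j)\,(\pi_2e^j)$.

**Judgments.** Stage $0$ of a judgment is the judgment itself. For $j\ge1$ and non-flat $A$:

- $\Gamma\vdash A$ translates to the formation of $[\![A]\!](z^<)$ and the typing of $\delta_A(z^<)$, in the context $\Gamma^\le,(z{:}A)^<$;
- $\Gamma\vdash t:A$ translates to $\Gamma^\le\vdash t^j:[\![A]\!](t^<)$;
- an equation translates to the corresponding equations, in the context and at the type given by its left-hand side.

For flat $A$ there is nothing to prove beyond stage $0$.

### 2.4 Correctness

Stage $j$ mentions no variable of a later stage. By induction on the definition, it also commutes syntactically with well-typed substitutions, which preserve flatness by Lemma 7:

$$(t[u/x])^j=t^j[u^\le/x^\le],\qquad\text{and likewise for }[\![A]\!]\text{ and }\delta_A.\tag{1}$$

**Proposition 9 (Translation of rules).** Consider a step other than injectivity, in a proof with $n$ lines. Given stages $0,\dots,j$ of its premises, stages $0,\dots,j$ of its conclusion can be proved in $T$ with $(n+j)^{O(1)}$ further lines.

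*Proof.* We argue by induction on $j$. Stage $0$ is the rule itself. This disposes of all equality rules added by a flat extension, whose conclusions have no later stage.

Along with the conclusion, we translate boundedly many auxiliary judgments that follow from the same premises. They are the formation or typing of the source expressions under $(-)^<$ in the relevant clauses, the computation rules for these expressions, and, for a congruence, the equations between their two versions. The expressions in question are $f\,x$, $\pi_ip$, $R$, $F$, $K$, $\mathsf{Id}(A,a,x)$, $\mathsf{refl}(A,a)$, $\lambda x{:}A.B$ and the $\Theta_i$, with their types.

Up to renaming, the clauses for these expressions mention only members of the same family. So each stage of each auxiliary judgment is proved once, and is available at later stages. By SubEq, the earlier stages of an equation $t\equiv t':A$ give $[\![A]\!](t^<)\equiv[\![A]\!](t'^<)$. We call the use of this fact *retyping*.

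*Structural rules.* The variable rule, Sub and SubEq translate to themselves, by (1). So do conversion, reflexivity, symmetry and transitivity, after retyping and context conversion.

*Functions.* Formation, the default and application follow from the clauses and (1). The translated abstraction has type $\Pi(x{:}A)^\le.[\![B]\!](t^<)$, which we retype along $(\lambda x.t)\,x\equiv t$. The β- and η-rules translate to at most $j+1$ instances of themselves.

*Pairs.* Formation, the default and the projections follow from the clauses and (1). The translated pair is retyped along $\pi_1(t,u)\equiv t$ and $\pi_2(t,u)\equiv u$. The β- and η-rules translate to themselves, or to reflexivity when a component is flat.

*Universe.* The earlier stages of $(A,\lambda x{:}A.B):\Theta_1$ and $(A,a,b):\Theta_2$ say that the displayed tuples are well typed. The $\theta_i$ are well typed by Sub and the typing of defaults.

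*Elimination from flat types.* The term $u^j$ has type $[\![P[0/x]]\!](u^<)$, and we retype along $R[0/x]\equiv u$. The step case has type $[\![P[\mathsf Sx/x]]\!]((s[R/y])^<)$, and we retype along $R[\mathsf Sx/x]\equiv s[R/y]$. At $0$ the translated recursor computes to $u^j$. At $\mathsf Sn$ it computes to $s^j[R^\le/y^\le][n/x]$, which is the translated right-hand side by (1).

For $\mathsf J$, retype $h^j$ along $K[a/x,\mathsf{refl}/y]\equiv h$. Its computation rule translates to itself. The typing of $\mathsf{exf}$ and of constants follows by Sub from that of defaults.

*Identity on a non-flat type.* The two equations for $\mathrm{sel}$ type the default and the translation of $\mathsf{refl}$. By η for pairs, $w$ is the tuple of its projections, so $v:M(w)$ can be substituted for $y^j$. Thus $Q$ and $q$ are well formed.

By β for pairs and retyping along $K[a/x,\mathsf{refl}/y]\equiv h$, we have $h^j:Q(o,(0,\mathsf{refl}))$. So $G$ is well typed. The translated eliminator has type $Q(w_e,(\pi_1e^j,\pi_2e^j))\equiv Q(w_e,e^j)$, which is the required type by β for pairs and (1). When $b=a$ and $e=\mathsf{refl}(A,a)$, we have $w_e=o$ and $e^j=(0,\mathsf{refl})$, and the term computes to $h^j$.

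*Congruences.* Each clause is a fixed expression in the translated subexpressions and in earlier stages of auxiliary expressions. We repeat its typing proof, with congruence rules in place of typing rules and SubEq in place of Sub.

Each case performs boundedly many operations on telescopes of length $O(nj)$, and so takes polynomially many lines. ∎

*Proof of Theorem 5 for flat extensions.* Apply Lemma 8, and let $k$ be the number of injectivity steps. We go through the proof in order. For a line with exactly $i$ injectivity steps up to and including it, we prove stages $0,\dots,k-i$. Proposition 9 handles all other steps. It remains to obtain the stages below $j$ of the conclusion of an injectivity step from stage $j$ of its premise.

For $\Pi$ and $\Sigma$, that stage reads

$$\Gamma^\le\vdash\langle A^<,(\lambda x{:}A.B)^<,\theta_2\rangle\equiv\langle A'^<,(\lambda x{:}A'.B')^<,\theta_2\rangle:\Sigma(\Theta_1^<,\Theta_2^<).$$

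Projections give $A^l\equiv A'^l$ and $(\lambda x{:}A.B)^l\equiv(\lambda x{:}A'.B')^l$ for each $l<j$. The first equations identify the domains of the two abstractions. Applying these to variables and using β gives $B^l\equiv B'^l$. For $\mathsf{Id}$, the projections suffice.

These equations hold over $\Gamma^\le$, which contains variables of stages $l+1,\dots,j$. Replace each of them by its default, from left to right. This substitution is well typed, because the formation of each entry of $\Gamma$ is a premise and has been translated. It leaves the equations unchanged, since they mention only stages up to $l$. So Sub yields stage $l$ of the conclusion.

The total number of lines is polynomial, and stage $0$ of the last line is the desired judgment. ∎

### 2.5 Type-in-type

*Proof of Theorem 5 for MLTT\*.* Every rule for types has a counterpart for codes, so we read all type judgments as judgments at $\mathsf U$. Nothing is flat now. In particular, a variable $X:\mathsf U$ must supply the shadow type of its own elements. We add two fields to the clause for the universe:

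$$[\![\mathsf U]\!](X^<)=\Sigma\big(\mathit{ty}:\Pi(z{:}X)^<.\mathsf U,\ \ \mathit{df}:\Pi(z{:}X)^<.\mathit{ty}\,z^<,\ \ \Theta_1^<,\ \Theta_2^<\big),$$

with default $\langle\lambda z^<.\mathbb N,\ \lambda z^<.0,\ \theta_1,\theta_2\rangle$. The shadow types of $\mathbb N$ and $\bot$ are $\mathbb N$, with default $0$.

If $A$ is headed by a type former, then $A^j$ is the tuple of Section 2.3 (for $\mathsf U$, the tuple $\langle\theta_1,\theta_2\rangle$) preceded by two fields. These are the right-hand sides of the clauses for $[\![A]\!](z^<)$ and $\delta_A(z^<)$, abstracted over $z^<$. They are well typed because every type is a code.

For *every* $A$, we now define $[\![A]\!](z^<)$ as $A^j.\mathit{ty}\ z^<$, and $\delta_A(z^<)$ as $A^j.\mathit{df}\ z^<$. Then (1) still holds syntactically, and the clauses for types hold up to β. The cases of Proposition 9 for functions, pairs, the universe, $\mathsf{exf}$ and identity on non-flat types therefore apply as before.

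Only the natural numbers need new clauses. Put $0^j=0$ and $(\mathsf Sn)^j=n^j$. Writing $\vec x$ for $x^1,\dots,x^j$, translate the recursor as

$$\mathsf{rec}\big(x.\,\Pi\vec x{:}\mathbb N.[\![P]\!](R^<),\ \ \lambda\vec x.Z,\ \ x.g.\,\lambda\vec x.\,s^j[R^</y^<,\ g\,\vec x/y^j],\ \ n\big)\ n^1\cdots n^j.$$

Here $Z$ performs dependent case analysis on $x^1,\dots,x^j$ in turn. It returns the appropriate instance of $\delta_P(R^<)$ as soon as it meets a successor, and $u^j$ if it meets none.

In that last branch $x^\le$ has become $0^\le$, so $u^j$ can be retyped along $R[0/x]\equiv u$. The step case is retyped as before, since $(\mathsf Sx)^\le$ is the list $\mathsf Sx,\vec x$. Both computation rules follow by β. The elimination of injectivity steps is unchanged. ∎

## 3 A quantitative model

Theorem 5 cannot show that two terms are *not* convertible, since it also covers theories in which no-confusion fails. For negative answers in MLTT and MLTT\*, we use a relational model of untyped terms.

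**An untyped calculus.** There are five *sorts* of *methods*, with the indicated arities: $\{\mathsf{app}/1\}$, $\{\mathsf{fst}/0,\mathsf{snd}/0\}$, $\{\mathsf{rec}/3\}$, $\{\mathsf J/2\}$ and $\{\mathsf{exf}/1\}$. Terms are variables, calls $M.m(\vec N)$, and objects $\{m(\vec x)\mapsto M_m\}_{m\in s}$ for a sort $s$. The equations are

$$\{m(\vec x)\mapsto M_m\}_{m\in s}.m'(\vec N)=_\beta M_{m'}[\vec N/\vec x]\quad(m'\in s),\qquad M=_\eta\{m(\vec x)\mapsto M.m(\vec x)\}_{m\in s},$$

with $\vec x$ fresh in the second. We write abstraction and application for the first sort.

The *erasure* $|t|$ drops the annotations of abstractions and pairs, and uses the first two sorts for functions and pairs. A type former becomes a reserved free variable applied to its components, for instance $|\Pi x{:}A.B|=c_\Pi\,|A|\,(\lambda x.|B|)$. The remaining clauses use Parigot's encoding of numerals:

$$|0|=\{\mathsf{rec}(p,u,s)\mapsto u\}\qquad|\mathsf Sn|=\{\mathsf{rec}(p,u,s)\mapsto s\,|n|\,(|n|.\mathsf{rec}(p,u,s))\}$$

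$$|\mathsf{rec}(x.P,u,x.y.s,n)|=|n|.\mathsf{rec}(\lambda x.|P|,|u|,\lambda xy.|s|)\qquad|\mathsf{exf}(x.P,e)|=|e|.\mathsf{exf}(\lambda x.|P|)$$

$$|\mathsf{refl}(A,a)|=\{\mathsf J(p,h)\mapsto h\}\qquad|\mathsf J(A,a,x.y.P,h,b,e)|=|e|.\mathsf J(\lambda xy.|P|,|h|).$$

**Lemma 10 (Erasure).** A derivation of $t\equiv t'$, for terms or types, yields a chain of single βη-steps between $|t|$ and $|t'|$, of elementary total size.

*Proof.* By induction on the derivation. Erasure commutes with substitution. Each β-rule takes at most three steps, and each η-rule one. Transitivity and congruences concatenate the chains of their premises, each used at most twice. ∎

**Tokens.** Fix a method $m_s$ in each sort $s$. *Tokens* are the finite trees of the following forms:

- atoms $p_i$, where $p_i$ has size $i+1$;
- $m(\vec a)\triangleright\alpha$, with one finite multiset of tokens per argument of $m$, except when $m=m_s$, all multisets are empty and $\alpha$ has the form $\partial_s\gamma$;
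- $\partial_s\gamma$, provided $\gamma$ does not have the form $m(\vec a)\triangleright\alpha$ with $m\in s$.

Let $m(\vec a)\cdot\alpha$ be $\gamma$ in the excepted case, and $m(\vec a)\triangleright\alpha$ otherwise. By construction, *for each sort $s$, every token is uniquely of the form $m(\vec a)\cdot\alpha$ with $m\in s$.*

The *root* of a token is the atom reached by repeatedly passing from $m(\vec a)\triangleright\alpha$ to $\alpha$, and from $\partial_s\gamma$ to $\gamma$. The tokens $m(\vec a)\cdot\alpha$ and $\alpha$ always have the same root.

An environment $E$ is a finite multiset of pairs $x:\alpha$. *Typings* are trees built from three rules.

- $[x:\alpha]\Vdash x:\alpha$.
- From $E+(\vec x:\vec a)\Vdash M_m:\alpha$, with $\vec x$ absent from $E$, infer that the object has token $m(\vec a)\cdot\alpha$ in $E$.
- From a typing of $M:m(\vec a)\cdot\alpha$, and one typing of $N_i:\beta$ for each occurrence of $\beta$ in each $a_i$, infer $M.m(\vec N):\alpha$ in the sum of their environments.

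The *weight* of a typing is the maximum of its number of nodes and the sizes of its tokens. Write $M\sqsubseteq M'$ if $E\Vdash M:\alpha$ always implies $E\Vdash M':\alpha$. By the third rule, $M\sqsubseteq M'$ implies $M.m(\vec x)\sqsubseteq M'.m(\vec x)$.

**Lemma 11 (Invariance).** Let $M$ and $M'$ differ by one β- or η-step, in either direction. A typing of $M$ of weight at most $w$ yields a typing of $M'$ with the same environment and token. For $w$ above a fixed constant, its weight is at most $w^3$.

*Proof.* The rewritten position is typed by at most $w$ disjoint subtrees. We replace each of them without changing its environment or token.

For β-reduction, the axioms for $x_i$ in the typing of the body correspond one-to-one to the typings of $N_i$. We graft the latter onto the former, and the weight does not increase.

For β-expansion, we cut out the typings of the substituted copies of $N_i$, and collect their tokens in $a_i$. Over all subtrees this adds at most $3w$ nodes, and the new tokens have size $O(w^2)$.

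For η, a typing of $\{m(\vec x)\mapsto N.m(\vec x)\}_{m\in s}$ with token $m(\vec a)\cdot\alpha$ consists of a typing of $N$ with that token and environment, one axiom per member of $\vec a$, and two more nodes. Every token has this form, so both directions are possible. They add $O(w^2)$ nodes in all, and tokens of size at most $w+1$. ∎

A *spine* is a term $x.m_1(\vec N_1)\cdots.m_n(\vec N_n)$. Neutral terms, and types headed by a type former, erase to spines.

**Lemma 12 (Injectivity of spines).** If $M\sqsubseteq M'$ are spines, they have the same head variable and the same sequence of methods. Moreover, $N\sqsubseteq N'$ for all corresponding arguments $N,N'$.

*Proof.* Let $E\Vdash N:\beta$, and choose an atom $p$ that is the root of no token in $E$. Put

$$\tau=m_1(\vec a_1)\cdot\ldots\cdot m_n(\vec a_n)\cdot p,$$

where the multiset at the position of $N$ is $[\beta]$ and all others are empty. Then $E+[x:\tau]\Vdash M:p$, so the same judgment holds of $M'$.

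In that typing, the head variable of $M'$ has a token $\tau'=m'_1(\vec a'_1)\cdot\ldots\cdot m'_{n'}(\vec a'_{n'})\cdot p$. Its root is $p$, so the head is $x$ and $\tau'=\tau$.

Reading either product from the right, no token of the form $\partial_s\gamma$ arises, so every $\cdot$ is a $\triangleright$. Hence the lengths, methods and multisets agree. The rest of the typing is therefore a single typing $E\Vdash N':\beta$.

The first claim follows from the same argument, with $E$ and all multisets empty. ∎

**Corollary 13 (No-confusion).** In MLTT and MLTT\*, a type headed by a type former is convertible neither to a type headed by a different one, nor to a neutral type.

*Proof.* Combine Lemmas 10, 11 and 12. ∎

Lemma 12 does not mention types. It applies equally to neutrals at function and pair types, which are the obstacle to certifying the untyped checker in [17, 15].

## 4 Properties of the algorithms

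We recall the algorithms of [17, Sec. 3 and App. B]. Both conversion checkers begin by weak-head reducing their inputs.

- The *typed* checker also reduces the type. At $\Pi$ it compares applications to a fresh variable, and at $\Sigma$ it compares projections. At other types, and when comparing types, it requires equal constructors or two neutrals.
- The *untyped* checker requires equal constructors or two neutrals. In addition, it η-expands a neutral that faces an abstraction or a pair.

Equal constructors are compared componentwise. Two neutrals must be the same variable, or end with the same eliminator; the eliminated terms are then compared first, and the other arguments next. The typed checker infers the type of the neutrals along the way. Annotations other than motives are not compared.

The *type checker* follows the typing rule for the head of its subject. It establishes each premise by checking, or by inferring a type and reducing it. To check a term, it infers a type and calls one of the conversion checkers.

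A *run* records all calls and reduction steps, with their arguments written in full. Premises are executed from left to right. A run *rejects* when it reaches a call to which no rule applies.

The *precondition* of conversion is that both sides are types, or terms of a common type. The precondition of the type checker is that the context and the expected type, if any, are well formed. The *postcondition* is the corresponding declarative judgment.

### 4.1 Positive soundness

We follow the invariants of [17, Sec. 4], keeping enough of each typing at hand that it never has to be inverted.

**Definition 14 (Exposed judgments).** A line $\Gamma\vdash t:A$ is *exposed* in a proof if:

- the proof contains an instance of the typing rule for the head of $t$, with conclusion $\Gamma\vdash t:A_0$;
- it contains $\Gamma\vdash A_0\equiv A$;
- the premises about the immediate subexpressions of $t$ are exposed.

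A line $\Gamma\vdash A$ is exposed if $\Gamma\vdash A:\mathsf U$ is, or if it follows by the formation rule for the head of $A$ from exposed premises about its components.

**Lemma 15 (Exposure).**

1. Suppose a judgment with subject $t$ and the components of $\sigma$ are exposed. Then its instance under $\sigma$ can be exposed, with polynomially many lines in the size of $t[\sigma]$ and the lengths of the contexts.
2. A derivation with $N$ symbols yields a proof with $N^{O(1)}$ lines. In this proof the typing judgments of the derivation, and the presuppositions of all its judgments, are exposed.

*Proof.* For (1), apply Sub to the lines of the exposure. At a substituted variable, insert a weakened copy of the exposure of its value, and compose the two conversions.

For (2), proceed by induction on the derivation. The additional premises of Definition 1 are found in the exposed presuppositions of the given premises. Each presupposition of the conclusion is assembled from these by typing rules and (1). Its subject is written in the derivation, so it has size at most $N$. ∎

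By (1) and induction on proofs, every provable typing judgment can be exposed, in flat extensions too.

**Lemma 16 (Preservation).** Let $T$ be as in Theorem 5. Suppose $\Gamma\vdash t:A$ is exposed and $t$ weak-head reduces in one step to $t'$. In $T^{\rm inj}$ we can prove $\Gamma\vdash t\equiv t':A$ and expose $\Gamma\vdash t':A$. This takes polynomially many lines in the sizes of $t,t'$ and the length of $\Gamma$. The same holds for types.

*Proof.* For $(\lambda x{:}D.b)\,u$, exposure gives $b:C$, an equation $\Pi x{:}D.C\equiv\Pi x{:}D'.C'$, a typing $u:D'$, and $C'[u/x]\equiv A$. Injectivity gives $u:D$ and $C[u/x]\equiv A$. So the β-rule applies, and Lemma 15 exposes the reduct.

Projections of pairs use the injectivity of $\Sigma$ in the same way. For $\mathsf J$ applied to $\mathsf{refl}(D',a')$, exposure gives $\mathsf{Id}(D',a',a')\equiv\mathsf{Id}(D,a,b)$. Injectivity and congruence then bring the redex to the form of the computation rule. The recursor needs no injectivity.

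Under an eliminator we use congruence, and SubEq to adjust the result type. A reducible type is exposed as a code. ∎

With Theorem 5, this shows that weak-head reduction preserves types in every flat extension.

**Theorem 17 (Positive soundness).** Let $T$ be MLTT or MLTT\*. Take an accepting run of either conversion checker, or of the type checker, and a derivation of its precondition, with $N$ symbols in total. Then the postcondition has a proof in $T$ with $N^{O(1)}$ lines.

*Proof.* Starting from Lemma 15, we follow the run and extend a proof in $T^{\rm inj}$. For the untyped checker we keep track of the context ourselves. We maintain these invariants.

- The contexts and types carried by the typed checker and the type checker are exposed.
- On entering conversion, both sides are exposed as types, or as terms of a common type. On success, their equation is proved.
- On entering neutral comparison, $n:A$ and $n':A'$ are exposed. On success, $A\equiv A'$ and $n\equiv n':A$ are proved. The inferred type, if any, is exposed and proved convertible to $A$.

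Reduction steps are handled by Lemma 16. The other steps are as follows.

*Equal constructors.* Exposure provides typings of the components. For two abstractions, pairs or reflexivity proofs, it also makes their two $\Pi$-, $\Sigma$- or $\mathsf{Id}$-types convertible. Injectivity then equates the annotations and the types of the components. For other constructors, the first components are already both types, or terms of the same type. The equations returned for earlier components align the contexts and types of later ones. Congruence concludes.

*η-expansion.* The common type is convertible to a $\Pi$- or $\Sigma$-type. This comes from reduction in the typed checker, and from the exposure of the abstraction or pair in the untyped one. The applications or projections can therefore be exposed. The equation between first components aligns the types of the second ones. Congruence and η conclude.

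*Neutrals.* For a variable, both types are convertible to its declared type. For $n\,u$ and $n'\,u'$, exposure gives $n:\Pi x{:}D.C$ and $n':\Pi x{:}D'.C'$, and the recursive call equates these types. Injectivity exposes $u'$ at $D$. Once $u\equiv u'$ is returned, injectivity and SubEq give $C[u/x]\equiv C'[u'/x]$. The reduced inferred type, if any, is treated in the same way.

Projections use the injectivity of $\Sigma$. For $\mathsf J$, the injectivity of $\mathsf{Id}$ equates the annotations that are not compared. For $\mathsf J$, $\mathsf{rec}$ and $\mathsf{exf}$, the equation between motives aligns the types of branches and results.

*Type checking.* Each successful call exposes its postcondition. It does so by the declarative rule it follows, with the equations supplied by reduction and conversion. The inferred type is exposed by formation rules and Lemma 15.

Each step adds $N^{O(1)}$ lines. Up to conversion, every type we use is a subexpression of the run or the derivation, the type of one, or a component of such a type. Its skeleton thus has polynomial size, by Lemma 7 and the definition of $\kappa$. Theorem 5 concludes. ∎

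This construction establishes the entry invariants at every call of any finite run, accepting or not.

### 4.2 Negative soundness

**Theorem 18 (Negative soundness).** Let $T$ be MLTT or MLTT\*. If either conversion checker, or the type checker, rejects an input satisfying its precondition, then the postcondition is not derivable.

*Proof.* Suppose a conversion checker rejects a derivable equation. By Lemmas 10 and 11, the erasures of its sides are related by $\sqsubseteq$. We carry this relation along the chain of pending calls that leads to the rejection.

- A reduction step erases to at most three β-steps, so Lemma 11 applies.
- For η-expansion, two abstractions or two pairs, call the appropriate method on both sides and β-reduce.
- For equal type formers, use Lemma 12. Use it also for each maximal sequence of nested neutral comparisons, to pass directly to the arguments being compared. To go under a binder, apply both sides to a variable and β-reduce.
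- For $\mathsf Sn$ and $\mathsf Sn'$, call $\mathsf{rec}(p,u,s)$ with fresh variables. This gives $s\,|n|\,(\dots)\sqsubseteq s\,|n'|\,(\dots)$, and Lemma 12 gives $|n|\sqsubseteq|n'|$.

Now consider the rejecting call. Some failures are ill typed: an eliminator stuck on the wrong constructor, a constructor at the wrong type, two constructors belonging to different type formers, or a type reducing to an unexpected head. In each of these, the invariants of Theorem 17 supply an equation that contradicts Corollary 13.

Three cases remain.

1. Two neutrals differ in their head variable or their sequence of eliminators.
2. A type former faces a different type former or a neutral.
3. One of $0$, $\mathsf Sn$ and $\mathsf{refl}$ faces a neutral, or $0$ faces $\mathsf Sn$.

The first two contradict Lemma 12 directly. In the third, call $\mathsf{rec}$ or $\mathsf J$ on both sides with fresh variables, and β-reduce. This gives related spines with different heads, again contradicting Lemma 12.

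For the type checker, suppose the postcondition is derivable, and expose it. Following the run, the exposure provides a typing for the subject of each call, at the expected type when there is one. Each successful inference returns a type convertible to the exposed one. This is immediate from the typing rule, except for applications and projections, where it follows by injectivity as for neutrals.

Hence every subject has an applicable typing rule. By Corollary 13, no inferred type reduces to the wrong head. Finally, conversion is called only on provable equations, which it does not reject. ∎

### 4.3 Logical strength

EA has induction for formulas whose quantifiers have elementary bounds, and admits definitions by elementarily bounded recursion [16]. We express soundness by quantifying over codes of finite runs and of derivation trees.

**Theorem 19 (Partial correctness in EA).** For MLTT and MLTT\*, EA proves injectivity and no-confusion of type constructors. It also proves the positive and negative soundness of both conversion checkers, and of the type checker built on either.

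*Proof.* The constructions of Theorems 5 and 17 and of Lemmas 15 and 16 are recursions that append lines to a proof, and we have bounded the number of lines. Lemma 2 turns this into an elementary bound on codes. So these constructions, like those of Lemmas 2 and 10, are bounded recursions. Their invariants only assert that certain lines occur in the proof built so far, and are bounded formulas. This gives injectivity and positive soundness.

The one unbounded notion in Corollary 13 and Theorem 18 is $\sqsubseteq$. Write $M\sqsubseteq_{w,v}M'$ if every typing of $M$ of weight at most $w$ has a counterpart for $M'$ of weight at most $v$. This is a bounded formula. By Lemma 11, a chain of $\ell$ steps gives $\sqsubseteq_{w,v}$ with $v=w^{3^\ell}$, for every sufficiently large $w$.

The proof of Theorem 18 then performs $L$ operations, where $L$ is polynomial in the size $N$ of the run. Each is a β-step on one side, a call with variables on both sides, or a use of Lemma 12.

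Let $w_0$ be a sufficiently large multiple of $N$. For $v\ge w\ge w_0$, each operation turns $\sqsubseteq_{w^3,v}$ into $\sqsubseteq_{w,v^3}$:

- For a β-step, this is Lemma 11.
- For a call, we replace one subtree of the typing.
- In Lemma 12, the fresh atom can be chosen with index at most $w$. The typing of the spine then has weight $O(w+N)$, and the typing we extract is a subtree of its counterpart.

Start from $w=w_0^{3^{L+1}}$. Bounded induction leaves enough weight for the final use of Lemma 12, which gives the contradiction. All these bounds are elementary. Corollary 13 is the case $L=0$, with $N$ the size of the two types. ∎

**Proposition 20 (Exponentiation is necessary).** Over $\mathrm I\Delta_0+\Omega_1$, positive soundness of the type checker, stated for derivation trees, implies that exponentiation is total. Over this base, partial correctness is thus equivalent to $\exp$.

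*Proof.* Given $x$, let $n$ be its binary length. Inference on $\lambda x_1{:}\mathbb N\dots\lambda x_n{:}\mathbb N.0$ has an accepting run of size polynomial in $n$, which exists by $\Omega_1$. Any derivation typing this term contains a judgment in a context of length $n$.

Every derivation in a context $\Gamma$ contains a derivation of $\vdash\Gamma$. So a derivation of $\vdash\Gamma,y{:}A$ contains two of $\vdash\Gamma$, one above each premise. By bounded induction, the tree has at least $2^n>x$ nodes. Its code then bounds $2^x$. ∎

This lower bound comes from the duplication inherent in trees. It does not apply to proofs with sharing.

### 4.4 Extensions and limits

**What is counted.** Our polynomial bounds count lines. For the expressions in those lines we have proved only elementary bounds. Runs are measured with their terms written in full, so we make no claim about implementations that share terms.

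**Termination.** Theorem 19 cannot extend to termination, even for MLTT, since conversion is not elementary already for simple types [20].

**Richer theories.** We have treated a single universe and type-in-type. The shadow types of Section 2.5 stay at the level of the original types, so we expect the construction to adapt to hierarchies with explicit levels. We have not carried this out. A definitional unit type or strict propositions would invalidate the model of Section 3, which separates distinct variables. None of our proofs has been mechanised.

## 5 Conclusion, related and future work

**Injectivity without normalisation.** Injectivity for MLTT and MLTT\* is not itself new [1, 2, 13, 10], and neither is negative soundness of typed checkers without normalisation [15]. Our additions are the polynomial bounds, the flat extensions, the untyped checker without normalisation, and provability in EA.

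Those earlier methods prove injectivity together with no-confusion. Theorem 5 separates the two, and Theorem 17 uses only the first. The closest precedent for flat extensions that we know is due to Barbanera, Fernández and Geuvers [4], who obtain subject reduction without confluence for rewriting on objects in the λ-cube. Their systems have no large elimination, so an equation between objects cannot decide which product a type computes to.

**Syntactic translations.** Our clauses for functions and pairs are those of unary parametricity [6]. Attaching data to codes appears in the syntactic models of Boulier, Pédrot and Tabareau [7], and in Coquand's proof-relevant predicates [12]. Defaults play the role of exceptions in [18], and stages resemble step-indexing [3]. The ingredient specific to our argument is to store the untranslated components, and then use defaults to return to the original context.

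**Quantitative semantics.** Section 3 uses non-idempotent intersection types in the manner of de Carvalho [11]. It is a variant of the extensional relational models of [9, 8], with one free decomposition of tokens per sort. Støvring [21] treats η for functions and pairs by rewriting. Beckmann [5] proves the consistency of first-order equational theories in bounded arithmetic.

**Future work.** With shared proofs and shared terms, positive soundness may be provable in polynomial-time arithmetic. We do not know whether negative soundness is, or even the statement $0\not\equiv\mathsf S0$. For real kernels, the next step is to extend the translation to cumulative universes and general inductive families.

## References

1. A. Abel, J. Öhman, A. Vezzosi. Decidability of conversion for type theory in type theory. POPL 2018.
2. A. Adjedj, M. Lennon-Bertrand, K. Maillard, P.-M. Pédrot, L. Pujet. Martin-Löf à la Coq. CPP 2024.
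3. A. Appel, D. McAllester. An indexed model of recursive types for foundational proof-carrying code. *ACM TOPLAS*, 2001.
4. F. Barbanera, M. Fernández, H. Geuvers. Modularity of strong normalization in the algebraic-λ-cube. *J. Funct. Program.*, 1997.
5. A. Beckmann. Proving consistency of equational theories in bounded arithmetic. *J. Symb. Log.*, 2002.
6. J.-P. Bernardy, P. Jansson, R. Paterson. Proofs for free: parametricity for dependent types. *J. Funct. Program.*, 2012.
7. S. Boulier, P.-M. Pédrot, N. Tabareau. The next 700 syntactical models of type theory. CPP 2017.
8. F. Breuvart, G. Manzonetto, D. Ruoppolo. Relational graph models at work. *Log. Methods Comput. Sci.*, 2018.
9. A. Bucciarelli, T. Ehrhard, G. Manzonetto. Not enough points is enough. CSL 2007.
10. M. Carneiro, T. Coquand, A. Frabetti Mathieu, M. Lennon-Bertrand, P.-A. Melliès, S. Weirich. Definitional inversion, without normalisation. arXiv:2607.13662, 2026.
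11. D. de Carvalho. Execution time of λ-terms via denotational semantics and intersection types. *Math. Struct. Comput. Sci.*, 2018.
12. T. Coquand. Canonicity and normalization for dependent type theory. *Theor. Comput. Sci.*, 2019.
13. T. Coquand, S. Huber. An adequacy theorem for dependent type theory. *Theory Comput. Syst.*, 2019.
14. T. Coquand, R. Sterbac. From Tarski to Russell: bridging explicit and implicit presentations of type theory. arXiv:2611.37388, 2026.
15. T. Felicissimo, M. Lennon-Bertrand, Y. Leray. From reduction-free to algorithmic normalisation in dependent type theory. arXiv:2612.35042, 2026.
16. P. Hájek, P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
17. M. Lennon-Bertrand. What does it take to certify a conversion checker? FSCD 2025; extended version on arXiv.
18. P.-M. Pédrot, N. Tabareau. Failure is not an option: an exceptional type theory. ESOP 2018.
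19. V. Siles, H. Herbelin. Pure type system conversion is always typable. *J. Funct. Program.*, 2012.
20. R. Statman. The typed λ-calculus is not elementary recursive. *Theor. Comput. Sci.*, 1979.
21. K. Støvring. Extending the extensional lambda calculus with surjective pairing is conservative. *Log. Methods Comput. Sci.*, 2006.
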